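# Fixed-Budget Rebate *versus* Time-of-Day Pricing: Large Errors, Several Peak Periods and Worst-Case Robustness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A provider can relieve peak-time congestion by paying a fixed reward per unit of demand reduction (time-of-day pricing), or by sharing a fixed budget in proportion to the reductions (fixed-budget rebate). Both mechanisms are tuned to an estimate of the users' costs. For one peak period and sufficiently small errors, Loiseau, Schwartz, Musacchio, Amin and Sastry showed that the rebate is more robust when the sensitivity to congestion is convex enough. We keep their assumption that congestion functions are known, and we allow large errors and several peak periods. For one period and interior equilibria, we give sharp thresholds, in terms of curvature bounds, that rank the mechanisms for errors of any size. We then determine exactly when the rebate is at least as good for every population. With two or more periods, this requires logarithmic congestion. Our main result is that the worst-case comparison needs no convexity threshold. For any strictly convex congestion functions and any number of periods, the rebate has a strictly smaller worst-case welfare loss over all populations whose estimation error is below a given level. The level is arbitrary up to an explicit bound, which is infinite for saturated links.

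## I. Introduction

Demand for bandwidth is concentrated in a few hours of the day, and providers can reward users for moving it elsewhere. The right reward depends on how costly users find this shift, which is hard to measure. It is therefore important to know how a mechanism behaves when it is tuned to the wrong costs.

Loiseau *et al.* [1] studied this question for time-of-day pricing (TDP) and the fixed-budget rebate (FBR). Their main theorem [1, Theorem 3] concerns one peak period and a small perturbation of the costs. It states that FBR gives higher welfare under a slope condition (C1), and that TDP does under the opposite condition (C2). Larger perturbations are examined numerically. The authors also expect the advantage of FBR to persist with several periods.

In this paper, we compare the mechanisms without assuming that the true population is close to the estimated one. With several peak periods, each period has its own price or its own budget, and user costs may couple the periods. Our results are the following.

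1. For one period and interior equilibria, two explicit thresholds rank the mechanisms for errors of any size, given bounds on the curvature of the aggregate cost. The thresholds are sharp. For small smooth perturbations they become (C1) and (C2) (Theorem 1).
2. For one period, FBR is at least as good as TDP for every population if and only if a single-crossing condition holds. For several periods, this is the case if and only if all congestion functions are logarithmic and the provider plans to remove the same fraction of each peak (Theorem 2).
3. For every number of periods and all strictly convex congestion functions, FBR has a strictly smaller worst-case loss than TDP at every error level up to an explicit bound. We also find the exact asymptotics of both worst-case losses as the level tends to zero (Theorem 3).

Thus the multi-period advantage expected in [1] generally fails population by population. It holds in the worst case, where condition (C1) is not needed.

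Sec. II reviews related work. Sec. III describes the model, Sec. IV states the results, and Sec. V concludes. All proofs are in the Appendices.

## II. Related work

The rebate originates in Morgan's analysis of lotteries for public goods [2] and was applied to congestion in [3]. The closest work is [1], from which we take the model, the optimal parameters and the robustness question. The idea of comparing each unit reward with the socially optimal one is also due to [1].

The question belongs to the literature started by Weitzman [4], who compares prices and quantities under a quadratic approximation. Malcomson [5] pointed out that such approximations can be misleading. Cohen and Glazer [6] add a fixed budget as a third instrument and show that uncertainty can make it better than the other two. Ambec and Coria [7] compare prices and quantities for two pollutants with coupled costs. Our results use no prior and no parametric form for the costs.

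It is well known that a reward which follows the marginal externality more closely can improve on a constant price [8]. A reward equal to the marginal externality is efficient whatever the costs [9], [10], but in general it fixes neither the price nor the budget. The sufficiency part of Theorem 2(i) is an instance of this idea.

Worst-case criteria have recently been applied to related problems. Kang [11] studies maxmin regulation when the dependence between preferences and externalities is unknown. Bergemann, Heumann and Morris [12] study the share of surplus that a buyer can guarantee against unknown convex costs. We study a different quantity, the welfare loss of two given mechanisms as a function of the estimation error.

Two of our techniques are borrowed. Passing to linear or piecewise linear instances to find a worst case is used in [12] and by Johari and Tsitsiklis [13]. Here linearization can increase the estimation error, so an additional argument is needed. The bounds behind Theorem 1 are one-dimensional forms of the interpolation inequalities of Taylor, Hendrickx and Glineur [14].

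## III. Model

### A. User utility

There are $n\ge1$ peak periods and an uncongested off-peak period. Users are non-atomic, and their types $\theta$ have distribution $\mu$. We choose units so that $\mu$ has mass one. A user of type $\theta$ chooses a vector $x_\theta$ of demand reductions in $X=\prod_{t=1}^n[0,D_t]$, and the aggregate reduction is $G=\int x_\theta\,d\mu$. Up to a constant, the utility of choosing $x$ is

$$u_\theta(x,G)=\sum_t (D_t-x_t)\,h_t(G_t)-c_\theta(x).$$

Here $-h_t$ is the congestion disutility per unit of demand, and $c_\theta$ is the cost of shifting. We assume throughout:

**(A1)** $h_t$ is twice continuously differentiable, increasing and strictly concave on $(0,D_t]$. Its limit $h_t(0)$ may be $-\infty$, in which case period $t$ is called *saturated*.

**(A2)** $c_\theta$ is differentiable and strictly convex on $X$, has minimum zero, and is measurable in $\theta$.

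**(A3)** $\nabla c_\theta$ is bounded on $X$, uniformly in $\theta$.

A *population* is any pair $(\mu,\{c_\theta\})$ satisfying (A2–3). For $n=1$ this is the reduced model of [1], except that we take $h''$ continuous and allow a singularity at zero. We drop the index $t$ when $n=1$. The two examples of [1] have the following congestion functions.

**Example 1.** A saturated processor-sharing link has $h(G)=-A/G$ with $A>0$.

**Example 2.** The almost linear function $h(G)=A(G^{0.95}-D^{0.95})$ was constructed in [1] to make TDP the better mechanism.

### B. Incentive mechanisms

The provider knows the functions $h_t$ but not the population. From an estimate of the population, it computes a socially optimal target $\hat G$, which we assume to be interior to $X$. Let $\gamma_t=\hat G_t/D_t$. The marginal externality in period $t$ is

$$s_t(z)=(D_t-z)\,h_t'(z).$$

Following [1, Theorem 2], the provider sets

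$$r_t=s_t(\hat G_t),\qquad R_t=r_t\hat G_t .$$

TDP (denoted $T$) pays a user $\sum_t r_tx_t$. FBR (denoted $R$) pays $\sum_t R_tx_t/G_t$. Rewards are financed by the subscription price, so they cancel from the welfare $\int u_\theta\,d\mu$. We impose no participation constraint.

Under mechanism $j$, a user maximizes $p_j(G)\cdot x-c_\theta(x)$, where

$$p_{T,t}(G_t)=r_t-h_t(G_t),\qquad p_{R,t}(G_t)=\frac{R_t}{G_t}-h_t(G_t).$$

A component of $p_j$ can be infinite only where $G_t=0$. Such a point is not an equilibrium, since every user would contribute. The aggregate benefit and its gradient are

$$B(G)=\sum_tB_t(G_t),\qquad B_t(z)=(D_t-z)h_t(z),\qquad p_{SO,t}=B_t'=s_t-h_t .$$

The functions $p_{T,t}$, $p_{R,t}$ and $p_{SO,t}$ are strictly decreasing. The three vectors take a common value $\hat\pi$ at $\hat G$.

### C. Reduction to an aggregate cost

A *cost function* is a convex Lipschitz function $C$ on $X$, extended by $+\infty$ outside $X$. We write $W=B-C$ and $W^*=\max_XW$.

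**Lemma 1.**

*(i) For every cost function $C$ and $j\in\{R,T\}$, there is a unique $G_j\in X$ with $p_j(G_j)\in\partial C(G_j)$. The quantities $G_j$, $W_j=W(G_j)$ and $W^*$ are continuous in $C$ for the uniform norm.*

*(ii) Every population has a cost function for which $G_j$ is the equilibrium aggregate, $W_j$ is the equilibrium welfare and $W^*$ is the optimal welfare. For a population with a single type, it is the cost of that type.*

*(iii) Up to additive constants, every cost function is a uniform limit of cost functions of populations.*

The *loss* of mechanism $j$ is $\ell_j=W^*-W_j$. The next lemma is a global form of the closed-loop property described in [1].

**Lemma 2.** *If $n=1$, then either $G_R=G_T$, or $G_R$ lies strictly between $\hat G$ and $G_T$.*

## IV. Analysis

We first compare the mechanisms for a given population, then for all populations at once, and finally in the worst case. We use the two functions

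$$\sigma_t(z)=-s_t'(z),\qquad \eta_t(z)=\frac{s_t(z)-r_t}{R_t/z-r_t}.$$

We write $\hat\sigma_t=\sigma_t(\hat G_t)$, and we extend $\eta_t$ continuously to $\hat G_t$ by the value $\hat\eta_t=\hat G_t\hat\sigma_t/r_t$. Both functions are positive on $(0,D_t)$ and independent of the population. The ratio $\eta_t$ compares the ideal correction of the unit reward with the correction that FBR makes.

### A. Global comparison for one peak period

Given $0<k_-\le k_+<\infty$, define

$$F(a)=\frac{a}{k_-+\sqrt{k_-^2+a(k_+-k_-)}},\qquad a\ge0 .$$

**Theorem 1.** *Let $n=1$, and suppose that $G_R\ne G_T$ both lie in an open interval $J\subset(0,D)$. Suppose that on $J$ the cost function $C$ is differentiable, the difference quotients of $C'+h$ lie in $[k_-,k_+]$, and $0\le\sigma_-\le\sigma\le\sigma_+$.*

*(i) If $\eta(G_R)>1-F(k_-+\sigma_-)$, then $W_T<W_R$.*

*(ii) If $\sigma_+<k_-$ and $\eta(G_R)<F(k_--\sigma_+)$, then $W_R<W_T$.*

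*(iii) Both thresholds are sharp in the following sense. Fix $h$, $\hat G$ and $h'(\hat G)<k_-<k_+$, and let $J$ be any sufficiently small open interval around $\hat G$. If $\hat\eta<1-F(k_-+\hat\sigma)$, some population satisfying the hypotheses has $W_R<W_T$. If $\hat\sigma\ge k_-$ or $\hat\eta>F(k_--\hat\sigma)$, some such population has $W_T<W_R$.*

Parts (i) and (ii) assume no relation between the true and the estimated populations. For a small smooth perturbation, the bounds $k_\pm$ can be taken to converge to a common value $k$, and both thresholds tend to $(k-\hat\sigma)/(2k)$. Conditions (C1) and (C2) say exactly that $\hat\eta$ is above or below this number. Hence Theorem 1 contains the ranking of [1, Theorem 3] (see Appendix B).

### B. Dominance for all populations

We now remove the curvature bounds and allow several periods.

**Theorem 2.**

*(i) For $n=1$, we have $W_R\ge W_T$ for every population if and only if $\eta\ge1$ on $(0,D)$, that is,*

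$$\big(z\,s(z)-R\big)(\hat G-z)\ge0\quad\text{for all }z\in(0,D).$$

*(ii) For $n\ge2$, we have $W_R\ge W_T$ for every population if and only if $\gamma_1=\dots=\gamma_n$ and each $h_t$ has the form $h_t(z)=a_t\log z+b_t$ with $a_t>0$.*

*(iii) If the relevant condition fails, then for every $M$ some population has $\ell_R>M\ell_T$. Whether or not it fails, for every $M$ some population has $\ell_T>M\ell_R$.*

In Example 1, the function $z\,s(z)=A(D-z)/z$ is decreasing. So in the main example of [1], FBR is at least as good as TDP for every target and every population. On the other hand, the condition in (i) forces $h'(z)\ge R/(Dz)$ near zero, so it can hold only for a saturated link.

With several periods, dominance fails even for the small smooth perturbations considered in [1].

**Proposition 1.** *Let $n=2$ and $\hat\eta_1\neq\hat\eta_2$. For every $M$, there are a single-type population with a quadratic cost $c$ and social optimum $\hat G$, and a vector $v$, such that the perturbed cost $c(x)-\epsilon\,v\cdot x$ has $\ell_R>M\ell_T$ for all sufficiently small $\epsilon\ne0$. The cost $c$ couples the periods only through $x_1+x_2$.*

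For instance, take two periods as in Example 1 with $\gamma_1\ne\gamma_2$. Then $\hat\eta_t=(2-\gamma_t)/(1-\gamma_t)$, so Proposition 1 applies, although FBR dominates in each period taken alone.

### C. Worst-case comparison of the two mechanisms

Since neither mechanism usually wins for every population, we compare the guarantees they offer. We measure the *estimation error* by

$$\Delta=W^*-W(\hat G),$$

the amount by which the provider's target is suboptimal under the true costs. It does not depend on the mechanism, and it vanishes exactly when the target is optimal. If each user's cost is estimated to within $\epsilon$, then $\Delta\le2\epsilon$. The *worst-case loss* at level $\delta$ is

$$\Lambda_j(\delta)=\sup\{\ell_j:\ \text{populations with }\Delta<\delta\}.$$

Let $\bar\delta=\min_t\bar\delta_t$, where $\bar\delta_t=\infty$ if period $t$ is saturated, and otherwise

$$\bar\delta_t=\max_{0\le z\le D_t}\Big[B_t(z)-B_t(\hat G_t)-\big(r_t-h_t(0)\big)(z-\hat G_t)\Big]>0 .$$

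Thus $\bar\delta_t$ is the error at which a constant marginal cost becomes so high that TDP moves no demand out of period $t$. Finally, let

$$\chi_t=1-(D_t-\hat G_t)\frac{h_t''(\hat G_t)}{h_t'(\hat G_t)}\ \ge1 .$$

**Theorem 3.** *Let $n\ge1$, let $h_1,\dots,h_n$ be any functions satisfying (A1), and let $\hat G$ be any interior target.*

*(i) For every finite $\delta$ with $0<\delta\le\bar\delta$,*

$$\Lambda_R(\delta)<\Lambda_T(\delta).$$

*(ii) As $\delta\to0$, we have $\Lambda_j(\delta)/\delta\to\kappa_j$, where*

$$\kappa_T=\max_t\chi_t^2,\qquad \kappa_R=\max_t\big(\gamma_t(1+\chi_t)-1\big)^2 .$$

*In particular,*

$$\frac{\kappa_R}{\kappa_T}\le\max_t\big(\max\{\gamma_t,\,1-2\gamma_t\}\big)^2<1 .$$

Theorem 3 is our main result. Its intuition comes from one period with a linear cost. At an interior equilibrium, TDP then overreacts so strongly that it does worse than keeping the reduction at $\hat G$. FBR stops between these two outcomes, so by concavity it beats TDP. For general costs and several periods, the proof turns each instance for FBR into a worse instance for TDP while keeping the error below $\delta$.

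The last bound in (ii) does not involve the congestion functions. For example, if the provider plans to remove between a quarter and a half of each peak, then $\kappa_R\le\kappa_T/4$. Table I gives the constants for the two examples.

**Table I.** Worst-case loss per unit of error as $\delta\to0$, with $\gamma=565/7200$ as in [1].

| | $\hat\eta$ | $\kappa_R$ | $\kappa_T$ |
|---|---|---|---|
| Example 1 | 2.09 | 1 | 600 |
| Example 2 | 0.14 | 0.64 | 2.52 |

Even in Example 2, the worst-case constant of FBR is about four times smaller. This does not contradict [1], where the curvature of the costs is essentially fixed by the estimate. In $\Lambda_j$ the curvature is unknown too.

Two complements are proved in Appendix E. If every period is as in Example 1, then $\ell_R\le\Delta$ for every population. For unsaturated links, the restriction on $\delta$ in (i) cannot simply be removed.

## V. Concluding remarks

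Which mechanism is more robust depends on what the provider knows. With one peak period and bounds on the curvature of the costs, Theorem 1 extends the criterion of [1] to large errors. Without such bounds, a ranking valid for every population exists only in the cases listed in Theorem 2. If the provider knows only that its error is below a level $\delta\le\bar\delta$, the rebate offers the better guarantee, for any number of periods.

We have assumed known congestion functions and a separate budget for each period. Errors in the congestion functions, budgets shared across periods, and the largest admissible value of $\bar\delta$ for unsaturated links remain to be studied.

## Appendix A. Proofs of Lemmas 1 and 2

*Lemma 1(i).* The potential $\Phi_j(G)=\sum_t\int_{\hat G_t}^{G_t}p_{j,t}$ is continuous from $X$ to $[-\infty,\infty)$, and strictly concave where it is finite. Hence $\Phi_j-C$ has a unique maximizer. Since $C$ is Lipschitz, $p_j$ is finite at this point, and therefore so is $B$. The maximizer is characterized by $p_j(G)\in\partial C(G)$.

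If $C_m\to C$ uniformly, every limit point of the maximizers of $\Phi_j-C_m$ maximizes $\Phi_j-C$. This gives the continuity of $G_j$ and $W_j$. The continuity of $W^*$ is immediate.

*Lemma 1(ii).* Let $x_\theta(\pi)$ be the unique maximizer of $\pi\cdot x-c_\theta(x)$ on $X$, and let $V(\pi)$ be the integral of the maximum value. Then $V$ is convex and differentiable, with gradient $S(\pi)=\int x_\theta(\pi)\,d\mu$. Put

$$C(G)=\sup_\pi\,[\pi\cdot G-V(\pi)].$$

This is $+\infty$ outside $X$. Let $K$ bound the partial derivatives of all the $c_\theta$. Then $S_t=D_t$ when $\pi_t>K$, and $S_t=0$ when $\pi_t<-K$. So for $G\in X$ the supremum is attained in $[-K,K]^n$, and $C$ is a cost function.

By Fenchel duality, $\pi\in\partial C(G)$ if and only if $G=S(\pi)$, and in that case $C(G)=\int c_\theta(x_\theta(\pi))\,d\mu$. Every profile with aggregate $G$ costs at least $\pi\cdot G-V(\pi)$ for all $\pi$. Hence $C(G)$ is the least cost of producing $G$. Since the equilibrium condition is $G=S(p_j(G))$, the claims follow. For a single type, $C$ is the biconjugate of $c_\theta$, which equals $c_\theta$.

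*Lemma 1(iii).* Extend $C|_X$ to a convex Lipschitz function on $\mathbb R^n$, mollify it, add a small multiple of $|G|^2$, and subtract the minimum over $X$. The result is the cost of a single-type population.

*Lemma 2.* Let $x=G_R$ and $y=G_T$. Monotonicity of $\partial C$ gives $(p_T(y)-p_R(x))\cdot(y-x)\ge0$. Hence, for any $n$,

$$\big(p_T(x)-p_R(x)\big)\cdot(y-x)\ \ge\ \big(p_T(x)-p_T(y)\big)\cdot(y-x)\ \ge\ 0, \tag{1}$$

and the last inequality is strict if $x\ne y$. For $n=1$, the left side equals $r(x-\hat G)(y-x)/x$. ∎

## Appendix B. Proof of Theorem 1

### 1. Proof of the theorem

Let $x=G_R$, $y=G_T$ and $g=C'+h$. Then $g(x)=R/x$, $g(y)=r$, and $W'=s-g$ on $J$. Put

$$\omega=\operatorname{sign}(y-x),\qquad d=|y-x|,\qquad w=\omega\,(r-R/x).$$

By Lemma 2, $w>0$. The function $f(v)=\omega\,(g(x+\omega v)-g(x))$ increases from $0$ to $w$ on $[0,d]$, with difference quotients in $[k_-,k_+]$. By the definition of $\eta$, we have $\omega(g(x)-s(x))=(\eta(x)-1)w$. Integrating $-W'$ from $x$ to $y$ gives

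$$W_R-W_T=(\eta(x)-1)\,wd+\int_0^df(v)\,dv+\int_0^d\omega\big(s(x)-s(x+\omega v)\big)\,dv. \tag{2}$$

The last integral lies between $\sigma_-d^2/2$ and $\sigma_+d^2/2$. Moreover,

$$\max\{k_-v,\ w-k_+(d-v)\}\ \le\ f(v)\ \le\ \min\{k_+v,\ w-k_-(d-v)\}. \tag{3}$$

Let $\zeta=d/w$ and $m=k_+-k_-$. For $m>0$, define

$$\varphi_a(\zeta)=\frac{a\zeta}{2}+\frac{(1-k_-\zeta)^2}{2m\zeta}=\frac1{2m}\Big[\frac1\zeta+(k_-^2+am)\zeta-2k_-\Big].$$

The integrals of the two bounds in (3) are $wd\,\varphi_{k_-}(\zeta)$ and $wd\,(1-\varphi_{k_-}(\zeta))$. Therefore

$$\eta(x)-1+\varphi_{k_-+\sigma_-}(\zeta)\ \le\ \frac{W_R-W_T}{wd}\ \le\ \eta(x)-\varphi_{k_--\sigma_+}(\zeta). \tag{4}$$

For $a\ge0$, the minimum of $\varphi_a$ is $F(a)$, attained at $\zeta_a=(k_-^2+am)^{-1/2}$. If $m=0$, then $\zeta=1/k_-$ and (4) holds with $\varphi_a=a/(2k_-)$, which equals $F(a)$. This proves (i) and (ii).

For (iii), take $J$ so small that $h'<k_-$ on its closure. Note that $\zeta_a\in[1/k_+,1/k_-]$ whenever $0\le a\le k_-+k_+$.

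Suppose that $\hat\eta<1-F(a)$ with $a=k_-+\hat\sigma$. The function $F$ is increasing, $F(k_-+k_+)=1$ and $\hat\eta>0$, so $a<k_-+k_+$. Take $x$ slightly above $\hat G$, and set $w=r-R/x$ and $d=\zeta_aw$, so that $x+d\in J$. Let $f$ be the lower bound in (3), regarded as a function on $\mathbb R$, and define

$$C'(G)=R/x+f(G-x)-h(G)\qquad(G\in J).$$

This function is strictly increasing. Extending it continuously and strictly increasingly to $[0,D]$ defines a single-type population. Since $f(0)=0$ and $f(d)=w$, its equilibria are $G_R=x$ and $G_T=x+d$. By (2), as $x\downarrow\hat G$,

$$\frac{W_R-W_T}{wd}\to\hat\eta-1+F(a)<0 .$$

For the second claim, repeat the construction with the upper bound in (3) and $a=\max\{k_--\hat\sigma,0\}$. The limit is $\hat\eta-F(k_--\hat\sigma)$ if $\hat\sigma<k_-$, and $\hat\eta+(\hat\sigma-k_-)/(2k_-)$ otherwise. It is positive in both cases. ∎

### 2. Reduction to (C1) and (C2)

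Consider a perturbation of size $\epsilon$ as in [1], with aggregate response $S_\epsilon$. As there, we assume that $S_\epsilon(\hat\pi)\ne\hat G$ for small $\epsilon\neq0$. We also assume the smoothness on which the expansion in [1] relies: $S_\epsilon'(\pi)$ is continuous in $(\epsilon,\pi)$ near $(0,\hat\pi)$.

Let $A=S_0'(\hat\pi)$. The slopes used in [1] are $\alpha_j=-Ap_j'(\hat G)$, and (C1) reads

$$\Big|\frac1{1+\alpha_R}-\frac1{1+\alpha_{SO}}\Big|<\Big|\frac1{1+\alpha_T}-\frac1{1+\alpha_{SO}}\Big| .$$

Condition (C2) is the reverse strict inequality. Either one requires $A>0$. With $k=1/A+h'(\hat G)$, we have

$$1+\alpha_T=Ak,\qquad 1+\alpha_R=A(k+\hat\sigma/\hat\eta),\qquad 1+\alpha_{SO}=A(k+\hat\sigma).$$

Hence (C1) is equivalent to

$$\frac2{k+\hat\sigma}<\frac1k+\frac1{k+\hat\sigma/\hat\eta},\qquad\text{that is,}\qquad \hat\eta>\frac{k-\hat\sigma}{2k}.$$

Likewise, (C2) is equivalent to $\hat\eta<(k-\hat\sigma)/(2k)$, which forces $\hat\sigma<k$.

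As $\epsilon\to0$, both equilibria tend to $\hat G$, near which $C'$ is the inverse of $S_\epsilon$. They are distinct. Otherwise $p_R$ and $p_T$ would agree at the common equilibrium, so it would be $\hat G$, contradicting $S_\epsilon(\hat\pi)\ne\hat G$. We can therefore apply Theorem 1 with $k_\pm\to k$ and $\sigma_\pm\to\hat\sigma$. Both thresholds tend to $(k-\hat\sigma)/(2k)$, which yields the ranking of [1].

## Appendix C. Proof of Theorem 2

*Sufficiency.* Let $x=G_R$ and $y=G_T$. If $h_t=a_t\log z+b_t$, direct substitution gives $\eta_t\equiv1/(1-\gamma_t)$. So under the condition in either (i) or (ii), there is a scalar $\eta\ge1$ such that

$$p_R(x)-p_{SO}(x)=(\eta-1)\big(p_T(x)-p_R(x)\big).$$

Using $p_R(x)\in\partial C(x)$, the concavity of $B$ and then (1), we obtain

$$W(x)-W(y)\ \ge\ \big(p_R(x)-p_{SO}(x)\big)\cdot(y-x)\ \ge\ 0 .$$

*Necessity.* Fix an interior point $y$, and consider the cost function

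$$C(G)=\max\{p_T(y)\cdot(G-y),\ p_{SO}(y)\cdot(G-y)\}.$$

The set $\partial C(y)$ is the segment $[p_T(y),p_{SO}(y)]$. Thus $y$ is both the TDP equilibrium and the unique social optimum. If $p_R(y)$ is not on this segment, then $G_R\neq y$, and so $\ell_R>0=\ell_T$. By Lemma 1, for every $M$ some population then has $\ell_R>M\ell_T$.

It remains to show that the stated conditions hold if $p_R(y)$ lies on the segment for every interior $y$. In that case, for each $y$ there is $\lambda\in[0,1]$ such that

$$R_t/y_t-r_t=\lambda\,\big(s_t(y_t)-r_t\big)\quad\text{for all }t .$$

Thus $\eta_t(y_t)=1/\lambda\ge1$ whenever $y_t\ne\hat G_t$. For $n=1$, this is the condition in (i).

For $n\ge2$, the coordinates of $y$ vary independently, so all the functions $\eta_t$ equal one constant. As $z\to D_t$ we have $s_t(z)\to0$, so this constant is $1/(1-\gamma_t)$. Hence the $\gamma_t$ coincide, and

$$s_t(z)=r_t+\frac{R_t/z-r_t}{1-\gamma_t}=a_t\,\frac{D_t-z}{z},\qquad a_t=\frac{r_t\gamma_t}{1-\gamma_t}.$$

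Therefore $h_t'(z)=a_t/z$. This proves necessity and the first claim of (iii).

For the second claim, exchange $R$ and $T$ in the definition of $C$ and take $y\ne\hat G$. In a coordinate with $y_t\ne\hat G_t$, the numbers $R_t/y_t-r_t$ and $s_t(y_t)-r_t$ have the same strict sign. Hence $p_T(y)\notin[p_R(y),p_{SO}(y)]$, so $\ell_T>0=\ell_R$. Lemma 1 again gives the claim. ∎

## Appendix D. Proof of Proposition 1

Let $P_j$ be the diagonal matrix with entries $-p_{j,t}'(\hat G_t)$. Then

$$P_{SO}-P_T=\operatorname{diag}(\hat\sigma_t),\qquad P_{SO}-P_R=\operatorname{diag}\big(\hat\sigma_t(1-1/\hat\eta_t)\big).$$

For $\lambda>0$, put $K=I+\lambda\mathbf 1\mathbf 1^\top$ and $\xi=(1/\hat\sigma_1,1/\hat\sigma_2)^\top$. Ignoring additive constants in the costs, take

$$c(x)=\hat\pi\cdot x+\tfrac12(x-\hat G)^\top K(x-\hat G),\qquad v=(K+P_{SO})\xi .$$

Let $Q_j=(K+P_j)^{-1}$. By the implicit function theorem, the perturbed optimum is $G^*=\hat G+\epsilon\xi+o(\epsilon)$, and $G_j=\hat G+\epsilon Q_jv+o(\epsilon)$. Hence $G_j-G^*=\epsilon Q_jw_j+o(\epsilon)$, where $w_j=(P_{SO}-P_j)\xi$. Explicitly,

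$$w_T=(1,1)^\top,\qquad w_R=(1-1/\hat\eta_1,\ 1-1/\hat\eta_2)^\top .$$

Expanding $W$ around $G^*$ gives $\ell_j=\frac12\epsilon^2w_j^\top N_jw_j+o(\epsilon^2)$, where

$$N_j=Q_j(K+P_{SO})Q_j=Q_j+Q_j(P_{SO}-P_j)Q_j .$$

Let $e=(1,-1)^\top$. As $\lambda\to\infty$, the Sherman–Morrison formula gives $Q_j\to ee^\top/\big(e^\top(I+P_j)e\big)$. Therefore

$$N_j\to\frac{e^\top(I+P_{SO})e}{\big(e^\top(I+P_j)e\big)^2}\;ee^\top .$$

Now $e\cdot w_T=0$, whereas $e\cdot w_R=1/\hat\eta_2-1/\hat\eta_1\ne0$. It suffices to fix $\lambda$ so large that $w_R^\top N_Rw_R>M\,w_T^\top N_Tw_T$. ∎

## Appendix E. Proof of Theorem 3

The constraint $\Delta<\delta$ is strict. So by Lemma 1, the supremum defining $\Lambda_j(\delta)$ may be taken over all cost functions.

For the linear cost $\pi\cdot G$, we write $W_\pi$, $\ell_j[\pi]$ and $\Delta[\pi]$ for the welfare, the loss and the error. The last two are sums over the periods of nonnegative continuous functions of $\pi_t$.

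### 1. Preliminary bounds

For $x\in X$ with $\pi=p_j(x)$ finite, define

$$E_j(x)=W_\pi(\hat G)-W_\pi(x),\qquad \Gamma_j(x)=\max_{G\in[\hat G,x]}W_\pi(G)-W_\pi(\hat G),$$

where $[\hat G,x]$ is the line segment.

**Lemma 3.** *For any cost function, with $x=G_j$ and $\pi=p_j(x)$,*

$$\ell_j\le\ell_j[\pi],\qquad \ell_j\le\Delta+E_j(x),\qquad \Gamma_j(x)\le\Delta .$$

*Proof.* The point $x$ is also the equilibrium for the linear cost $\pi$. Since $\pi\in\partial C(x)$,

$$W(G)-W(x)\le W_\pi(G)-W_\pi(x)\qquad(G\in X). \tag{5}$$

Maximizing over $G$ gives the first bound, and taking $G=\hat G$ gives the second. For $G=\hat G+\lambda(x-\hat G)$ with $\lambda\in[0,1]$, convexity gives

$$C(G)-C(\hat G)\le\lambda\big(C(x)-C(\hat G)\big)\le\pi\cdot(G-\hat G).$$

Thus $W_\pi(G)-W_\pi(\hat G)\le W(G)-W(\hat G)\le\Delta$. ∎

Substituting $r_t=(D_t-\hat G_t)h_t'(\hat G_t)$ in the definition of $E_T$ gives the key identity

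$$E_T(x)=\sum_t(D_t-\hat G_t)\Big[h_t(\hat G_t)+h_t'(\hat G_t)(x_t-\hat G_t)-h_t(x_t)\Big]. \tag{6}$$

By strict concavity, $E_T(x)>0$ for $x\ne\hat G$, and $E_T$ increases when any coordinate $x_t$ moves away from $\hat G_t$.

For $x$ with positive coordinates, let

$$U(x)=\big(p_T(x)-p_R(x)\big)\cdot(x-\hat G)=\sum_t\frac{r_t(x_t-\hat G_t)^2}{x_t}\ \ge 0.$$

The definitions give

$$E_R(x)=E_T(x)-U(x),\qquad \Gamma_T(x)\le\Gamma_R(x). \tag{7}$$

We also claim that, for some constant $c_0>0$,

$$\Gamma_T(x)\ge c_0|x-\hat G|^2,\qquad \Gamma_R(x)\ge c_0\big(|x-\hat G|^2+U(x)\big). \tag{8}$$

To see this, let $\xi=x-\hat G$. The Hessian of $B$ is bounded on $\{G\in X:G\ge\hat G/2\}$. So there is a constant $c_1$ such that, for $0<\lambda\le1/2$,

$$\Gamma_j(x)\ge\lambda\big(\hat\pi-p_j(x)\big)\cdot\xi-c_1\lambda^2|\xi|^2 .$$

By concavity, every difference quotient of $h_t$ at $\hat G_t$ is at least the one between $\hat G_t$ and $D_t$, which is positive. Hence $(\hat\pi-p_T(x))\cdot\xi\ge c_2|\xi|^2$ for some $c_2>0$. For $j=R$, the inner product is larger by $U(x)$. Fixing a small $\lambda$ proves (8).

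### 2. Linear costs

For a vector $\pi$, define $\pi^+$ by $\pi_t^+=\max\{\pi_t,\ r_t-h_t(D_t)\}$.

**Lemma 4.** *Let $x\ne\hat G$ have positive coordinates, and let $\pi=p_R(x)$. If $\pi_t\le r_t-h_t(0)$ for all $t$, then*

$$H(x):=\ell_T[\pi^+]-\ell_R[\pi]>0 .$$

*Proof.* Both losses are sums over the periods, and a period with $x_t=\hat G_t$ contributes zero to each. So we may assume $n=1$.

*Case 1: $\pi\ge r-h(D)$.* Then $\pi^+=\pi=p_T(y)$ for some $y\in[0,D]$. We have $y\ne x$ because $p_T(x)\ne p_R(x)$. By Lemma 2, $x$ lies strictly between $\hat G$ and $y$. By (6), $W_\pi(\hat G)>W_\pi(y)$. The concavity of $W_\pi$ then gives $W_\pi(x)>W_\pi(y)$, which is the claim.

*Case 2: $\pi<r-h(D)$.* We have

$$W_\pi(x)-W_\pi(D)=(D-x)\big(h(x)+\pi\big)=(D-x)R/x\ge0 .$$

Since $B(D)=0$, it follows that

$$\ell_R[\pi]\le\max_z\big[B(z)+\pi(D-z)\big]<\max_z\big[B(z)+\pi^+(D-z)\big]=\ell_T[\pi^+].$$

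The middle inequality is strict because $B'(D)=-h(D)<\pi$, so the first maximum is attained at some $z<D$. ∎

### 3. Proof of (i)

**Lemma 5.** *Let $C$ be a cost function with $\Delta<\delta\le\bar\delta$, FBR equilibrium $x$ and FBR loss $\ell_R$. Then at least one of the following holds:*

*(a) $\Lambda_T(\delta)\ge\ell_R+U(x)$;*

*(b) $p_{R,t}(x_t)\le r_t-h_t(0)$ for all $t$, and $\Lambda_T(\delta)\ge\ell_R+H(x)$.*

*Proof.* Let $\pi=p_R(x)$, and let $y$ be the TDP equilibrium for the linear cost $\pi$. By Lemma 2, applied in each period, $x_t$ lies weakly between $\hat G_t$ and $y_t$. We build a path of cost functions, continuous in the uniform norm, in two stages.

The first stage consists of the cost functions

$$G\mapsto p_T(x)\cdot G+a\operatorname{dist}\big(G,[\hat G,x]\big),$$

where $a$ decreases from $a_0=\max_{G\in[\hat G,x]}|p_{SO}(G)-p_T(x)|$ to $0$. For each of them, $p_T(x)$ is a subgradient at $x$, so the TDP equilibrium is $x$. The welfare at $\hat G$ exceeds the welfare at $x$ by $E_T(x)$.

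The second stage consists of the linear costs $p_T(x')$, where $x'$ moves along the segment from $x$ to $y$. The TDP equilibrium is $x'$, and $E_T(x')\ge E_T(x)$ by (6). Hence, along the whole path,

$$\text{TDP loss}\ \ge\ \text{error}+E_T(x). \tag{9}$$

Consider the start of the path. If $G'$ is the point of $[\hat G,x]$ nearest to $G$, concavity gives

$$W_{p_T(x)}(G)-a_0|G-G'|\le W_{p_T(x)}(G').$$

So welfare is maximized on the segment, and the initial error is $\Gamma_T(x)$. By (7) and Lemma 3, $\Gamma_T(x)\le\Gamma_R(x)\le\Delta<\delta$. The error varies continuously along the path, and there are two cases.

*Case 1: the error reaches $\delta$.* Approach from before the first point at which it does. By (9), $\Lambda_T(\delta)\ge\delta+E_T(x)$. Lemma 3 and (7) give $\ell_R\le\delta+E_T(x)-U(x)$. Thus (a) holds.

*Case 2: the error stays below $\delta$.* Then $\Delta[p_T(y)]<\delta\le\bar\delta$. If $y_t=0$, period $t$ alone would contribute $\bar\delta_t$ to this error. So $y_t>0$ for every $t$. The equilibrium condition for $y$ then gives $\pi_t\le p_{T,t}(y_t)\le r_t-h_t(0)$, with equality in the first inequality unless $y_t=D_t$. Hence $p_T(y)=\pi^+$. By Lemma 3,

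$$\Lambda_T(\delta)\ge\ell_T[\pi^+]=\ell_R[\pi]+H(x)\ge\ell_R+H(x).$$

Thus (b) holds. ∎

Now take a sequence of cost functions with $\Delta<\delta$ whose FBR losses tend to $\Lambda_R(\delta)$. Let $x^m$ be their FBR equilibria. By Lemma 3 and (8), the sequence $U(x^m)$ is bounded. Passing to a subsequence, $x^m$ converges to a point $x$ with positive coordinates. By Lemma 3,

$$\Lambda_R(\delta)\le\ell_R[p_R(x)]<\infty .$$

If $x=\hat G$, then $\Lambda_R(\delta)=0$. On the other hand, $\Lambda_T(\delta)>0$. Indeed, for $x'\ne\hat G$ close to $\hat G$, the linear cost $p_T(x')$ has error below $\delta$ and TDP loss at least $E_T(x')>0$.

If $x\ne\hat G$, one alternative of Lemma 5 holds for infinitely many $m$. The functions $U$ and $H$ are continuous. In case (a), we obtain $\Lambda_T(\delta)\ge\Lambda_R(\delta)+U(x)$, and $U(x)>0$. In case (b), the limit $x$ satisfies the hypothesis of Lemma 4. We obtain $\Lambda_T(\delta)\ge\Lambda_R(\delta)+H(x)$, and $H(x)>0$. This proves (i). ∎

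### 4. Proof of (ii)

Fix $j$, and put $\beta_t=-p_{SO,t}'(\hat G_t)$, $\rho_t=-p_{j,t}'(\hat G_t)$ and $a_t=\rho_t/\beta_t$. We have $\beta_t=(1+\chi_t)h_t'(\hat G_t)$. For TDP, $\rho_t=h_t'(\hat G_t)$, and for FBR, $\rho_t=h_t'(\hat G_t)/\gamma_t$. In both cases,

$$\kappa_j=\max_t(1/a_t-1)^2 .$$

*Lower bound.* Consider the linear cost $\hat\pi+e$ with $e$ small. In period $t$, the optimum moves by $-e_t/\beta_t+o(e_t)$ and the equilibrium moves by $-e_t/\rho_t+o(e_t)$. The contributions of this period to the error and to the loss are therefore

$$\big(1+o(1)\big)\frac{e_t^2}{2\beta_t}\qquad\text{and}\qquad\Big(\big(1/a_t-1\big)^2+o(1)\Big)\frac{e_t^2}{2\beta_t}. \tag{10}$$

Perturbing only a period that attains $\kappa_j$ gives $\liminf_{\delta\to0}\Lambda_j(\delta)/\delta\ge\kappa_j$.

*Upper bound.* Take any cost function with $\Delta<\delta$, and put $x=G_j$ and $\pi=p_j(x)$. By Lemma 3 and (8), $|x-\hat G|^2\le\delta/c_0$. All the estimates below are therefore uniform in the cost function as $\delta\to0$.

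Suppose first that $\kappa_j<1$, and fix $\kappa\in(\kappa_j,1)$. By (5),

$$\ell_j-\kappa\Delta=(1-\kappa)\big(W^*-W(x)\big)+\kappa\big(W(\hat G)-W(x)\big)\le\ell_j[\pi]-\kappa\Delta[\pi].$$

By (10), the right side is nonpositive for small $\delta$. Hence $\Lambda_j(\delta)\le\kappa\delta$, and we let $\kappa\downarrow\kappa_j$.

Suppose now that $\kappa_j\ge1$. Then $a=\min_ta_t\le1/2$ and $\kappa_j=(1/a-1)^2$. Let $\xi=x-\hat G$ and $q=\sum_t\beta_t\xi_t^2$. A Taylor expansion gives

$$E_j(x)=\sum_t\big(\beta_t/2-\rho_t\big)\xi_t^2+o(q)\le\big(1/2-a+o(1)\big)\,q .$$

Evaluating the function that defines $\Gamma_j(x)$ at $\hat G+a\xi$ gives

$$\Delta\ge\Gamma_j(x)\ge\sum_t\big(a\rho_t-a^2\beta_t/2\big)\xi_t^2+o(q)\ge\big(a^2/2+o(1)\big)\,q .$$

By Lemma 3,

$$\ell_j\le\Delta+E_j(x)\le\Big(1+\frac{1-2a}{a^2}+o(1)\Big)\Delta=\big(\kappa_j+o(1)\big)\Delta .$$

*Ratio.* Since $\chi_t\ge1$,

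$$\frac{\gamma_t(1+\chi_t)-1}{\chi_t}=\gamma_t-\frac{1-\gamma_t}{\chi_t}\in[2\gamma_t-1,\ \gamma_t).$$

This gives the bound on $\kappa_R/\kappa_T$. ∎

### 5. The two complements

If $h_t(z)=-A_t/z$, then $B_t(z)=A_t-A_tD_t/z$ and $p_{R,t}(z)=A_tD_t/(\hat G_tz)$. Substitution gives $E_R\equiv0$, so $\ell_R\le\Delta$ by Lemma 3.

To see that $\delta$ cannot be arbitrary in general, take $n=1$, $D=1$, $\hat G=1/2$ and $h(z)=z-bz^2$ with small $b>0$. By Lemma 3, every population satisfies $\ell_T\le\max_y\ell_T[p_T(y)]$. As $b\to0$, this maximum tends to

$$\max_{0\le y\le1}\tfrac14\big(y-\tfrac12\big)^2=\tfrac1{16}.$$

For the linear cost $\pi=p_R(x)$, however,

$$\ell_R\ge W_\pi(0)-W_\pi(x)=R-h(x),$$

which tends to $R=(1-b)/4$ as $x\to0$. Hence $\Lambda_R(\delta)>\Lambda_T(\delta)$ when $b$ is small and $\delta$ is sufficiently large.
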